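# Free Minimality Checks and the Limits of Order-Free Rewriting for Bound Disjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much can be gained by rewriting a bound query with constraints before it is handed to a disjunctive stable model engine. Any equivalent disjunctive program is allowed, provided it is *order-free*: its only built-in predicates are $=$ and $\neq$, and it has no aggregates or weak constraints. The cost of a negative answer is the length of a resolution refutation of the ground program. Every loop formula is an axiom, so minimality checks are free. The queries considered guess one of finitely many colors for each constant and check constraints on single facts.

Two results are proved. On connected databases of bounded degree, any class of negative instances that lies in NP has polynomial refutations under a suitable rewriting. A superpolynomial lower bound for all rewritings on such databases would therefore separate NP from coNP. The main result is that, without the degree bound, an exponential lower bound holds with no complexity assumption. For every query on the NP-hard side of the constraint satisfaction dichotomy, taken relative to consistent databases, there are consistent databases of size $N$ on which every equivalent order-free disjunctive program needs refutations of length $2^{\Omega(\sqrt{N/\log N})}$.

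## 1 Introduction

Disjunctive Datalog under stable model semantics expresses all queries in $\Sigma_2^P$ (Eiter et al., 1997). Its engines instantiate the program over the database and then search for a stable model. A *bound* query, whose goal contains constants, can often be accelerated by rewriting the program and leaving the engine untouched.

(Greco et al., 2005) apply this idea to hard problems written in guess-and-check form. They propagate the bindings of the goal through disjunctive rules and constraints, and report large gains when part of the database is unreachable from the goal. They also stress that their framework can accommodate rewriting strategies other than Magic Sets. This raises the question addressed here: can *some* rewriting make a hard query easy for the engine?

The question is delicate because a rewriting may introduce predicates of any arity, recursion, negation and further disjunction. Moreover, a disjunctive engine calls an NP oracle to test whether a candidate model is minimal, and a rewriting can move the work into that oracle. It is shown below that this defeats the standard hard instances of proof complexity based on parity equations over expanders.

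The oracle nevertheless has a weakness. What it returns is an unfounded set, and a set of atoms can be restricted to a smaller database. The lower bound uses negative instances that become one and the same positive instance when any one of many interchangeable parts is deleted.

### *1.1 Contributions*

All results concern order-free programs and the refutations of Definition 1.

- For every guess-and-check query, every degree bound and every class in NP of negative instances, an equivalent program is constructed. It has polynomial refutations whenever the part of the database reachable from the goal meets the degree bound and lies in the class (Theorem 1).
- A combinatorial condition on two databases is identified which forces exponential refutations for every disjunctive program that has a stable model on the smaller one (Theorem 2).
- The condition is established for every *hard* guess-and-check query, in the sense of Definition 3 (Theorem 3). This includes every such query that cannot be answered in polynomial time on consistent databases. The rewriting only needs to be correct on consistent databases.
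- Exponential bounds are derived for the 3-coloring and maximum clique queries of (Greco et al., 2005), and for queries that can compare two cardinalities.

### *1.2 Related Work on Rewriting and Lower Bounds*

#### *1.2.1 Rewriting Techniques*

(Alviano et al., 2012) extend Magic Sets so that relevance is also exploited during model search, and observe exponential gains. Their rewriting preserves order-freeness.

(Järvisalo & Oikarinen, 2008) show that redundant rules can give the pigeonhole principle short refutations. These rules are written for a ground instance with numbered pigeons. Theorem 2 shows that no fixed order-free program has this effect.

#### *1.2.2 Lower Bound Techniques*

(Atserias & Ochremiak, 2019) prove exponential proof size lower bounds for standard local encodings of constraint problems of unbounded width. (Grädel et al., 2019) obtain bounds on resolution width and polynomial calculus degree that are independent of the encoding. (Atserias et al., 2021) bound the size of symmetric linear programs. These works rest on linear equations or related constructions, and their models have no minimality oracle. Example 2 shows why this matters.

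Several ideas used below are borrowed:

- Matchings that miss one pigeon go back to (Haken, 1985), and reading a structure through an impossible bijection goes back to (Ajtai, 1994).
- The restriction of the pigeonhole principle to an expander is from (Ben-Sasson & Wigderson, 2001).
- Lemma 6 and its use adapt the switching argument of (Segerlind et al., 2004).
- The template of Section 2.3 uses exponential structures as in (Guzmán-Pro & Martin, 2025).
- The gadgets of Section 5.1 are those of (Barto et al., 2021).

### *1.3 Plan of the Paper*

Section 2 defines programs, refutations and guess-and-check queries. Section 3 gives the rewriting for bounded degree. Section 4 proves the general lower bound, Section 5 applies it to hard queries, and Section 6 concludes.

## 2 Preliminaries

### *2.1 Disjunctive Datalog*

A rule $r$ has a disjunctive head $H(r)$, positive body atoms $B^+(r)$ and negated body atoms $B^-(r)$. It is a *constraint* if its head is empty. Bodies may also contain $=$ and $\neq$. Rules are function-free and safe, so every variable occurs in $B^+(r)$. Throughout, a *program* is a finite set of such rules, and is therefore order-free. No restriction is placed on negation or on head cycles.

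A *database* $D$ is a finite set of facts, and its size is the number of facts. The base predicate $\mathtt{node}$ lists all its constants. Two constants are *adjacent* if they share a fact; this defines degree and connectivity. The sub-database *induced* by a set of constants consists of the facts with all arguments in that set.

The ground program $\mathcal P_D$ consists of $D$ and the instances of the rules of $\mathcal P$, over the constants of $\mathcal P$ and $D$, whose built-ins are true. The built-ins are then deleted. A set $M$ of ground atoms is a *stable model* if it is a minimal model of the *reduct*, which consists of the rules $H(r)\leftarrow B^+(r)$ with $B^-(r)\cap M=\emptyset$.

A program $\mathcal P$ *expresses* a Boolean query on a class of databases if, for each $D$ in the class, $\mathcal P_D$ has a stable model exactly when the query is true. A query with program $\mathcal P$ and ground goal $G$ is expressed, under possible semantics, by $\mathcal P\cup\{\leftarrow\neg G\}$. Under certain semantics, its negation is expressed by $\mathcal P\cup\{\leftarrow G\}$.

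### *2.2 Refutations*

Fix an integer $q$ at least as large as the number of atoms in any rule of $\mathcal P$. A *condition* is a propositional formula in at most $q$ ground atoms. A *clause* is a finite set of conditions, read as a disjunction.

A ground rule $r$ is *external* for a set $U$ of ground atoms if $H(r)\cap U\neq\emptyset$ and $B^+(r)\cap U=\emptyset$. In this case put
$$\varphi_{r,U}=\bigwedge_{a\in B^+(r)}a\ \wedge\bigwedge_{a\in B^-(r)\cup(H(r)\setminus U)}\neg a .$$

*Definition 1*
The *axioms* of $\mathcal P_D$ are:

1. every tautologous clause that mentions at most $q$ atoms;
2. for each ground rule $r$, the clause $H(r)\cup B^-(r)\cup\{\neg a\mid a\in B^+(r)\}$;
3. for each set $U$ of ground atoms and each $a\in U$, the *loop clause* $\{\neg a\}\cup\{\varphi_{r,U}\mid r\text{ external for }U\}$.

From $C\cup\{\varphi\}$ and $C'\cup\{\neg\varphi\}$, any clause containing $C\cup C'$ may be derived. A *$q$-refutation* is a sequence of axioms and derived clauses ending in the empty clause. Its *length* is the number of clauses. □

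This models clause-learning disjunctive engines, which apply resolution to completion and loop nogoods (Gebser et al., 2013). Their variables for rule bodies are conditions. Nothing is charged for finding $U$, which is the task of the minimality check. Symmetry breaking and arithmetic reasoning are outside the model. In all asymptotic statements, $q$ is arbitrary but fixed.

Loop formulas characterize stable models (Lee & Lifschitz, 2003). Only the following direction is needed.

*Lemma 1*
Every stable model $M$ satisfies every loop clause.

**Proof.** Suppose that $a\in U\cap M$ and that every $\varphi_{r,U}$ is false in $M$. Take a rule $r$ with $B^-(r)\cap M=\emptyset$ and $B^+(r)\subseteq M\setminus U$. If $H(r)$ avoids $U$, then it meets $M\setminus U$, because $M$ is a model. Otherwise $r$ is external, and the falsity of $\varphi_{r,U}$ gives the same conclusion. Thus $M\setminus U$ is a smaller model of the reduct, a contradiction. □

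### *2.3 Guess-and-check queries*

*Definition 2*
A *guess-and-check query* $\mathcal Q$ is given by:

- a finite nonempty set $\Gamma$ of colors;
- a relation $R^\Gamma\subseteq\Gamma^n$ for each $n$-ary base predicate $R$ other than $\mathtt{node}$;
- a finite nonempty set $K$ of *bound* constants, and a map $\gamma:K\to\Gamma$.

It asks whether $\mathtt{goal}$ is true in some stable model of
$$\begin{array}{rcll}
\bigvee_{c\in\Gamma}\mathtt{col}(X,c)&\leftarrow&\mathtt{node}(X).\\
&\leftarrow&R(X_1,\dots,X_n),\mathtt{col}(X_1,c_1),\dots,\mathtt{col}(X_n,c_n).&\text{for }(c_1,\dots,c_n)\notin R^\Gamma\\
\mathtt{goal}&\leftarrow&\bigwedge_{u\in K}\mathtt{col}(u,\gamma(u)).
\end{array}$$
Bound constants are nodes of every database. A database is *consistent* if this program has a stable model on it. □

*Example 1*
The running example is the query $\langle\mathtt{2col(1,2)},\mathtt{Coloring}\rangle$ of (Greco et al., 2005). It has three colors, $\mathtt{edge}^\Gamma$ is inequality, and $\gamma$ makes node 1 red and node 2 blue. The consistent databases are the 3-colorable graphs. □

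On consistent databases, $\mathcal Q$ amounts to a homomorphism problem. Write $X\to Y$ if there is a homomorphism from $X$ to $Y$.

Introduce a symbol $R_w$ for each way $w$ of filling some argument positions of $R$ with bound constants while leaving at least one position blank. Let $X_D$ be the structure on the unbound constants of $D$ in which $R_w$ holds of the tuples that complete $w$ to a fact. For $\beta:K\to\Gamma$, let $\Gamma_\beta$ be the structure on $\Gamma$ in which $R_w$ holds of the tuples that complete $\beta(w)$ to a member of $R^\Gamma$.

The *template* $T$ of $\mathcal Q$ has as elements the families $f=(f_\beta)_\beta$ of maps $\Gamma\to\Gamma$. A tuple $(f^1,\dots,f^n)$ belongs to $R_w$ if, for every $\beta$, the map $f^1_\beta\times\dots\times f^n_\beta$ sends $R_w$ of $\Gamma_\beta$ into $R_w$ of $\Gamma_\gamma$. By construction,
$$X\to T\quad\text{if, and only if,}\quad X\times\Gamma_\beta\to\Gamma_\gamma\text{ for every }\beta. \tag{1}$$
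Let $D_\beta(X)$ be the database $D$ with $X_D=X\times\Gamma_\beta$ that has only $\mathtt{node}$ facts within $K$.

*Lemma 2*
(a) If $\mathcal Q$ is true on $D$, then $\gamma$ respects the facts within $K$ and $X_D\to T$. For consistent $D$ the converse holds.
(b) Every $D_\beta(X)$ is consistent, and $X\to T$ if, and only if, $\mathcal Q$ is true on $D_\beta(X)$ for every $\beta$.

**Proof.** A legal coloring extending $\beta$ exists exactly when $\beta$ respects the facts within $K$ and $X_D\to\Gamma_\beta$.

For (a), $X_D\to\Gamma_\gamma$ implies $X_D\to T$ by (1). If $D$ is consistent, then $X_D\to X_D\times\Gamma_\beta$ for some $\beta$, and (1) gives the converse.

For (b), the projection onto $\Gamma_\beta$ shows consistency, and the equivalence is (1). □

A *polymorphism* of $T$ is a homomorphism $o:T^I\to T$, where $I$ is finite and nonempty. Its *minor* along a map $m:I\to J$ is the polymorphism $o^m:T^J\to T$ given by $o^m(f)=o(f\circ m)$.

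*Definition 3*
The query $\mathcal Q$ is *hard* if one can assign to each polymorphism $o:T^I\to T$ a coordinate $\xi(o)\in I$ such that $\xi(o^m)=m(\xi(o))$ for all $o$ and $m$. □

*Fact 1* (Barto et al., 2018; Bulatov, 2017; Zhuk, 2020)
If such a map $\xi$ exists for a finite structure $T$, then deciding $X\to T$ is NP-complete. Otherwise it takes polynomial time. □

By Lemma 2, hard queries are NP-hard on consistent databases, under Turing reductions. All other guess-and-check queries can be answered there in polynomial time.

## 3 Rewriting for Databases of Bounded Degree

This section shows how much a rewriting can delegate to the minimality check. The first step is the saturation technique of (Eiter & Gottlob, 1995), together with its cost.

*Lemma 3*
Let $\psi=\exists\bar Y\,\forall\bar x\,\chi$, where $\bar Y$ are relation variables and $\bar x$ ranges over nodes. Let $\chi$ be quantifier-free over $\bar Y$, equality, bound constants, base predicates and the predicates of a stratified non-disjunctive program. Then some program $\mathcal P^\psi$ expresses $\neg\psi$ and has refutations of polynomial length on the databases satisfying $\psi$. Such refutations still exist after rules defining other predicates, or constraints, are added.

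**Proof.** Write $\chi$ in conjunctive normal form. Add to the stratified program the constraint $\leftarrow\neg\mathtt w$ and, for each $Y$ in $\bar Y$, the rules
$$Y(\bar X)\vee Y'(\bar X)\leftarrow\mathtt{node}(\bar X).\qquad Y(\bar X)\leftarrow\mathtt w,\mathtt{node}(\bar X).\qquad Y'(\bar X)\leftarrow\mathtt w,\mathtt{node}(\bar X).$$
Here $\mathtt{node}(\bar X)$ says that all the variables are nodes. For each clause of $\chi$, add a rule deriving $\mathtt w$ from $\mathtt{node}(\bar X)$ and the complements of its literals, with $Y'$ written for $\neg Y$.

The only candidate stable model consists of the stratified model, $\mathtt w$, and all atoms $Y,Y'$ on nodes. It is minimal exactly when every choice of $\bar Y$ violates $\chi$. Hence the program expresses $\neg\psi$.

Suppose now that $\bar Y$ witnesses $\psi$. A condition $\varphi_{r,U}$ can be removed from a clause once the complement of one of its literals has been derived. This takes one axiom of type 1 and two resolution steps.

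First derive the value of every atom of the stratified part, stratum by stratum, starting with the base atoms. True atoms follow from the rule clauses. For false atoms, let $U$ be the set of all false atoms of the stratum. Every external rule has a false body literal from a lower stratum, so each loop clause for $U$ reduces to $\{\neg a\}$.

Next derive $\mathtt w$ from the constraint, and then all atoms $Y,Y'$ on nodes. The witness selects one of $Y(\bar u),Y'(\bar u)$ for each tuple $\bar u$ of nodes. Let $U$ consist of $\mathtt w$ and all unselected atoms with predicates $Y,Y'$. The external rules are of two kinds:

- A guessing rule has either a false $\mathtt{node}$ atom or a selected head atom. A selected atom lies outside $U$ and has been derived.
- An external rule for $\mathtt w$ has a false stratified literal, since the witness satisfies $\chi$.

The loop clause for $U$ and $\mathtt w$ therefore reduces to the empty clause. The number of steps is polynomial, and the argument is unaffected by additional constants, constraints or rules for other predicates. □

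Two known results are needed.

*Fact 2*
(a) Every isomorphism-closed class of finite structures in NP is defined by a sentence $\exists\bar Z\,\forall\bar x\,\chi$ with $\chi$ quantifier-free, when structures are equipped with any successor relation and its two endpoints (Eiter et al., 1996).
(b) The vertices of a finite connected graph can be listed, once each, so that consecutive vertices are at distance at most 3 (Karaganis, 1968). □

Let $D^K$ be the sub-database induced by the constants connected to a bound constant. This is the part that bindings can reach. Connected graphs of bounded degree are known to admit definable orders after a guess (Courcelle, 1996). The next proof needs the stronger property that a guessed *successor* can be verified by a universal formula.

*Theorem 1*
Let $\mathcal Q$ be a guess-and-check query and $\Delta$ a positive integer. Let $\mathcal L$ be a class of databases on which $\mathcal Q$ is false. Assume that $\mathcal L$ is in NP and is closed under renaming of unbound constants. Then some program expresses $\mathcal Q$ on all databases and has refutations of polynomial length on every $D$ such that $D^K$ has degree at most $\Delta$ and belongs to $\mathcal L$.

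**Proof.** Make the bound constants pairwise adjacent in the adjacency graph of $D^K$. The resulting graph is connected; let $W$ be its vertex set. Put $e=(\Delta+|K|)^3$. A stratified program defines $W$ and the following two predicates:

- $\mathtt{list}(x,y_1,\dots,y_e)$ holds if $x\in W$ and $\{y_1,\dots,y_e\}$ is exactly the set of vertices within distance 3 of $x$;
- $\mathtt{ok}$ holds if every $x\in W$ has such a list.

Let $\psi$ assert $\mathtt{ok}$ and the existence of relations $<$, $S$, $\mathit{first}$, $\mathit{last}$, $\bar Z$ satisfying the following universal statements over $W$.

1. The relation $<$ is a strict linear order.
2. If $S(x,y)$, then $x<y$ and nothing lies between them. Nothing precedes an element of $\mathit{first}$ or follows an element of $\mathit{last}$.
3. If $\mathtt{list}(x,\bar y)$, then both $\mathit{last}(x)\vee\bigvee_iS(x,y_i)$ and $\mathit{first}(x)\vee\bigvee_iS(y_i,x)$ hold.
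4. The universal sentence given for $\mathcal L$ by Fact 2(a) holds.

Statements 1–3 and $\mathtt{ok}$ force $S$ to be the entire successor relation of $<$, with the correct endpoints. So $\psi$ implies $D^K\in\mathcal L$. Then $\mathcal Q$ is false on $D^K$, and hence on $D$. Conversely, if $D^K\in\mathcal L$ has degree at most $\Delta$, then $\mathtt{ok}$ holds, and Fact 2 provides a witness for $\psi$.

Take the union of the program of Definition 2, the constraint $\leftarrow\neg\mathtt{goal}$, and $\mathcal P^\psi$, with disjoint derived predicates. It has a stable model exactly when $\mathcal Q$ is true and $\psi$ is false, that is, exactly when $\mathcal Q$ is true. Lemma 3 supplies the refutations. □

*Corollary 1*
Fix $\Delta$. If $\mathcal Q$ is not hard, then some program expressing it has polynomial refutations on all consistent negative instances of degree at most $\Delta$. If NP = coNP, the same holds for every guess-and-check query.

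**Proof.** For consistent $D$, the query has the same value on $D$ and on $D^K$. In the first case, let $\mathcal L$ consist of the databases that fail the test of Lemma 2(a), and use Fact 1. In the second case, let $\mathcal L$ consist of all negative instances. □

*Example 2*
Let $\Gamma=\mathbb Z_2$, with a relation for each equation $x+y+z=c$. Unsolvable parity systems on connected cubic expanders are classical hard instances for resolution. Once one of their variables is bound, Theorem 1 gives a single program that refutes all of them in polynomial length. Thus no lower bound for disjunctive rewritings can be based on these databases. □

With a built-in order, the successor relation is definable by a stratified program, and the proof of Theorem 1 needs no degree bound. The lower bound of Theorem 3 therefore cannot be extended to bounded degree, or to programs with order, without proving NP $\neq$ coNP.

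## 4 A Lower Bound for Disjunctive Programs

Consider $t+1$ *pigeons* and $t$ *holes*. A *matching* is an injective partial map from pigeons to holes. It is *full* if it covers every hole, in which case it misses exactly one pigeon.

*Definition 4*
Two databases $(D_0,D_1)$ form a *pigeonhole pair* of order $t$ and spread $s$ if the following data exist:

- for each constant $u$ of $D_1$, a *support* $\sigma(u)$ of at most $s$ pigeons;
- for each matching $\pi$ defined on all of $\sigma(u)$, a constant $u^\pi$ of $D_0$ that depends only on $u$ and the restriction of $\pi$ to $\sigma(u)$.

For every full matching $h$, the map $u\mapsto u^h$ must be an isomorphism onto $D_0$ from the sub-database of $D_1$ induced by $\{u\mid\sigma(u)\subseteq\mathrm{dom}\,h\}$. Constants with empty support are called *fixed* and must be mapped to themselves.

A program *respects* the pair if each of its constants is fixed or occurs in neither database. □

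In every sequence of pairs below, the non-fixed constants of different pairs are given different names. Each program then respects all but finitely many pairs of the sequence.

*Example 3*
Let $D_1$ be the disjoint union of a clique on $t$ fixed nodes and a clique on the pigeons. Let $D_0$ have the same fixed clique and a clique on the holes. With $\sigma(x)=\{x\}$ and $x^\pi=\pi(x)$ for each pigeon $x$, this is a pair of spread 1. □

The proof pretends that all pigeons are matched, and reads a stable model over $D_0$ as a model over $D_1$. The pretence survives as long as many pigeons could still be the missing one. In Sections 4.1 and 4.2, $k$ is a fixed positive integer, $t$ is sufficiently large, and all constants depend only on $k$.

### *4.1 Open Matchings*

There is an $\eta>0$ such that, for every large even $g$, some connected 3-regular graph on $g$ vertices has the following property: every set $\mathcal A$ of at most $g/2$ vertices has at least $\eta|\mathcal A|$ neighbors outside $\mathcal A$ (Bollobás, 1988).

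Put $b=4k+1$ and $g=2\lfloor t/(2b)\rfloor$, and call the vertices of such a graph *blocks*. Distribute the holes so that every block has between $b$ and $2b$ of them. Give each block as many pigeons as holes, and give one block the extra pigeon.

A hole is *allowed* for a pigeon if their blocks are equal or adjacent. Each pigeon has at most $d=8b$ allowed holes. For the rest of Section 4, matchings use allowed holes only.

Let $Z(\pi)$ be the set of pigeons missed by some full matching that contains $\pi$. Call $\pi$ *open* if $|Z(\pi)|>g/2$. An open matching has a full extension, and its submatchings are open.

A random matching $\rho$ is defined as follows. A *label* is a triple $(A,A',i)$, where $A$ and $A'$ are equal or adjacent blocks and $1\le i\le k$. Independently, each block $A$ assigns distinct pigeons of its own to the $4k$ labels $(A,\cdot,\cdot)$, and distinct holes of its own to the $4k$ labels $(\cdot,A,\cdot)$, uniformly at random. Then $\rho$ matches the pigeon and the hole that carry the same label.

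*Lemma 4*
There is an $\varepsilon>0$ such that, for every outcome $\rho$:
(a) $\rho$ is open;
(b) if $\pi\supseteq\rho$ is open, $|\pi\setminus\rho|<\varepsilon g$, and $x$ is a pigeon outside $\mathrm{dom}\,\pi$, then $\pi\cup\{(x,y)\}$ is an open matching for some $y$.

**Proof.** For a set $X$ of pigeons, let $N_\pi(X)$ be the set of holes not used by $\pi$ that are allowed for some member of $X$.

Suppose that $\pi$ has a full extension $h$, missing pigeon $z$. Let $Z$ be the least set that contains $z$ and satisfies $h^{-1}(N_\pi(Z))\subseteq Z$. Each member of $Z$ is reached from $z$ by an alternating path. Shifting $h$ along that path shows that $Z\subseteq Z(\pi)$.

Also $N_\pi(Z)=h(Z\setminus\{z\})$, which has $|Z|-1$ elements. So every full extension of $\pi$ misses a member of $Z$. Hence $Z=Z(\pi)$, and
$$|N_\pi(Z(\pi))|=|Z(\pi)|-1. \tag{2}$$

(a) The matching $\rho$ uses exactly $4k$ pigeons and $4k$ holes of each block, and leaves at least one hole in each. It therefore has a full extension $h$ that matches the rest within blocks. If the set $Z$ constructed from $h$ meets a block, then it meets every adjacent block. By connectivity, $|Z(\rho)|\ge g$.

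(b) First consider any matching $\pi'\supseteq\rho$ that is not open, and put $j=|\pi'\setminus\rho|$. Suppose that $Z(\pi')$ is nonempty. It meets a set $\mathcal A$ of at most $g/2$ blocks.

The blocks in $\mathcal A$ contain at least $|Z(\pi')|-1$ holes not used by $\rho$. Each neighbor of $\mathcal A$ contains at least one more. All these holes are allowed for some member of $Z(\pi')$, and $\pi'$ uses at most $j$ of them. Thus
$$|N_{\pi'}(Z(\pi'))|\ge|Z(\pi')|-1+\eta|\mathcal A|-j.$$
By (2), $|\mathcal A|\le j/\eta$. Therefore
$$|Z(\pi')|\le(2b+1)j/\eta, \tag{3}$$
and this also holds if $Z(\pi')$ is empty.

Now every full extension of $\pi$ either misses $x$ or sends it to one of at most $d$ holes. If none of the corresponding one-pair extensions were open, (3) would give
$$|Z(\pi)|\le1+d(2b+1)(\varepsilon g+1)/\eta.$$
For $\varepsilon=\eta/(4d(2b+1))$ and large $g$ this is at most $g/2$, a contradiction. □

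### *4.2 Simplification by the Random Matching*

*Lemma 5*
There is a $\mu>0$ such that, for any $m$ nonempty matchings of size at most $k$ with disjoint domains, the probability that $\rho$ contains none of them is at most $2^{-\mu m}$.

**Proof.** The pairs of such a matching $\tau$ can be given distinct labels, so $\tau\subseteq\rho$ has probability at least $\delta=(2b+1)^{-2k}$. This event depends only on the at most $2k$ blocks that contain a pigeon or a hole of $\tau$.

A block is involved only in matchings that have a pigeon in it or in an adjacent block. There are at most $4(2b+1)$ of these. Greedy selection therefore gives at least $m/(8k(2b+1))$ independent events. Take $\mu=\delta/(8k(2b+1))$. □

An *assignment* is a partial map from pigeons to allowed holes, not necessarily injective. Two assignments *conflict* if they send some pigeon to different holes. An assignment $\pi$ *settles* a set $\mathcal T$ of matchings if it contains a member of $\mathcal T$ or conflicts with every member.

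Put $\mathrm{depth}(\mathcal T,\pi)=0$ if $\pi$ settles $\mathcal T$. Otherwise put
$$\mathrm{depth}(\mathcal T,\pi)=1+\min_{x\notin\mathrm{dom}\,\pi}\ \max_{y\text{ allowed for }x}\mathrm{depth}(\mathcal T,\pi\cup\{(x,y)\}).$$

*Lemma 6*
For each $j\le k$ there is a $\kappa_j>0$ such that, for every set $\mathcal T$ of matchings of size at most $j$ and every real $L>0$,
$$\Pr[\mathrm{depth}(\mathcal T,\rho)>L]\le2^{-\kappa_jL}.$$

**Proof.** The proof is by induction on $j$. If $j=0$, or if $\mathcal T$ contains the empty matching, the depth is 0. Take $\kappa_0=1$.

Otherwise put $\theta=\min\{1/(2j),\ \kappa_{j-1}/(4j\log_2d)\}$. Choose a maximal subfamily of $\mathcal T$ with disjoint domains. If it has at least $\theta L$ members, Lemma 5 bounds the probability by $2^{-\mu\theta L}$.

If it has fewer, the union $W$ of its domains has size at most $j\theta L\le L/2$ and meets the domain of every member of $\mathcal T$. For each assignment $\omega$ with domain $W$, put
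$$\mathcal T_\omega=\{\tau\setminus\omega\mid\tau\in\mathcal T\text{ does not conflict with }\omega\}.$$
Its members have size at most $j-1$ and do not mention $W$. An extension of $\omega$ settles $\mathcal T$ exactly when it settles $\mathcal T_\omega$. Querying the unassigned pigeons of $W$ first gives
$$\mathrm{depth}(\mathcal T,\rho)\le|W|+\max_\omega\mathrm{depth}(\mathcal T_\omega,\rho).$$
The sets $\mathcal T_\omega$ do not depend on $\rho$. By induction and a union bound, the probability is at most
$$d^{\,j\theta L}\,2^{-\kappa_{j-1}L/2}\le2^{-\kappa_{j-1}L/4}.$$
Take $\kappa_j=\min\{\mu\theta,\ \kappa_{j-1}/4\}$. □

### *4.3 Refutation Length*

*Theorem 2*
For all positive integers $q,p,s$ there is a $c>0$ such that the following holds for all large $t$. Let $(D_0,D_1)$ be a pigeonhole pair of order $t$ and spread $s$. Let $\mathcal P$ be a program that respects the pair, has predicates of arity at most $p$ (base predicates included), and has at most $q$ atoms per rule. If $\mathcal P_{D_0}$ has a stable model, then every $q$-refutation of $\mathcal P_{D_1}$ has length at least $2^{ct}$.

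**Proof.** Let $M$ be a stable model of $\mathcal P_{D_0}$, and put $k=qps$. Treat all constants of $\mathcal P$ as fixed. The support of an atom, condition or ground rule is the union of the supports of its constants, so it has size at most $k$.

For a full matching $h$, replacing each $u$ by $u^h$ maps the ground atoms supported within $\mathrm{dom}\,h$ bijectively onto the ground atoms of $\mathcal P_{D_0}$. The same holds for ground rules. Indeed, the replacement preserves facts by Definition 4, preserves $=$ and $\neq$, and fixes the constants of $\mathcal P$.

If $\sigma(\varphi)\subseteq\mathrm{dom}\,\pi$, say that the condition $\varphi$ is *true under $\pi$* if $M$ satisfies $\varphi^\pi$. For a clause $C$, put
$$\mathcal T(C)=\{\tau\mid\text{some }\varphi\in C\text{ has }\sigma(\varphi)=\mathrm{dom}\,\tau\text{ and is true under }\tau\},$$
where $\tau$ ranges over matchings. A matching *falsifies* $C$ if it conflicts with every member of $\mathcal T(C)$.

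Put $L=\varepsilon g/3$, and suppose that a refutation has length less than $2^{\kappa_kL}$. By Lemma 6, some outcome $\rho$ satisfies $\mathrm{depth}(\mathcal T(C),\rho)\le L$ for every clause $C$ of the refutation. Fix this $\rho$.

Call $\pi$ *good* if it is open, contains $\rho$, and has $|\pi\setminus\rho|\le L$. For large $t$, $2L+k<\varepsilon g$. So, by Lemma 4, a good matching can be extended to any further $L+k$ pigeons, presented one at a time, while remaining open.

*Claim 1. No good matching $\pi$ falsifies an axiom.*

It suffices to find a full matching $h\supseteq\pi$ under which some condition of the axiom is true. The restriction of $h$ to the support of that condition does not conflict with $\pi$.

An axiom of type 1 or 2 mentions at most $q$ atoms. Extend $\pi$ to an open matching that covers their supports, and then to a full matching $h$. The image of the axiom under $h$ is a tautology or a rule clause of $\mathcal P_{D_0}$. In both cases $M$ satisfies it.

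Consider now the loop clause for $U$ and $a$. Extend $\pi$ to an open matching that covers $\sigma(a)$, and then to a full matching $h$. Put
$$U_0=\{(a')^h\mid a'\in U,\ \sigma(a')\subseteq\mathrm{dom}\,h\}.$$
By Lemma 1, $M$ satisfies the loop clause of $\mathcal P_{D_0}$ for $U_0$ and $a^h$. If $a^h\notin M$, then $\neg a$ is true under $h$.

Otherwise $M$ satisfies $\varphi_{r_0,U_0}$ for some rule $r_0$ external for $U_0$. Write $r_0=r^h$, where $r$ is a rule of $\mathcal P_{D_1}$ supported within $\mathrm{dom}\,h$. An atom of $r$ belongs to $U$ exactly when its image belongs to $U_0$. Hence $r$ is external for $U$, and $\varphi_{r,U}$ is true under $h$. This proves Claim 1.

*Claim 2. If a good matching $\pi$ falsifies a derived clause, then some good matching falsifies one of its premises.*

Let the premises be $C\cup\{\varphi\}$ and $C'\cup\{\neg\varphi\}$. Extend $\pi$ to an open matching $\pi'$ that covers $\sigma(\varphi)$. One of $\varphi$ and $\neg\varphi$ is false under $\pi'$, so $\pi'$ falsifies the corresponding premise $C_1$.

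It remains to make the matching small again. Start with $\omega=\rho$. While $\omega$ does not settle $\mathcal T(C_1)$, take a pigeon $x$ attaining the minimum in the definition of depth. Extend $\pi'$ to $x$ if necessary, keeping it open, and add $(x,\pi'(x))$ to $\omega$.

This stops after at most $L$ steps, with $\omega\subseteq\pi'$, so $\omega$ is good. Since $\pi'$ conflicts with every member of $\mathcal T(C_1)$, the matching $\omega$ contains none of them. As $\omega$ settles $\mathcal T(C_1)$, it falsifies $C_1$. This proves Claim 2.

The matching $\rho$ is good and falsifies the empty clause. Repeated use of Claim 2 leads to an axiom, contradicting Claim 1. Hence the length is at least $2^{\kappa_k\varepsilon g/3}$, and $g\ge t/(2b)$ for large $t$. □

## 5 Consequences for Hard Queries

### *5.1 Search problems*

Let $t=2^\ell$ with $\ell\ge2$. The Boolean system $J_n$ says that $n$ items have distinct $\ell$-bit codes. It has variables $x_{i,j}$ for $1\le i\le n$ and $1\le j\le\ell$, and variables $y_{i,i',j}$ for $i\ne i'$ and $1\le j<\ell$. For $i\neq i'$ and $1\le j\le\ell$ it has the constraint
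$$E_{i,i',j}:\qquad y_{i,i',j-1}\ \rightarrow\ (x_{i,j}\neq x_{i',j})\vee y_{i,i',j},$$
where $y_{i,i',0}$ stands for *true* and $y_{i,i',\ell}$ for *false*.

The system is satisfiable exactly when $n\le t$. Each constraint $E$ has three or four variables. Any values for two of them extend to a member of its solution set $\Lambda_E$.

*Theorem 3*
For every hard guess-and-check query $\mathcal Q$ there is an infinite sequence of consistent databases, on which $\mathcal Q$ is false, with the following property. For every program that expresses $\mathcal Q$ on consistent databases, and every fixed $q$, the $q$-refutations on a member of size $N$ have length $2^{\Omega(\sqrt{N/\log N})}$.

**Proof.** Let $T$ be the template, and let $\xi$ be as in Definition 3. Define a structure $X_n$ with three kinds of elements:

- the elements of $T$;
- the pairs $(v,f)$, where $v$ is a variable of $J_n$ and $f:\{0,1\}\to T$ is not constant;
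- the pairs $(E,F)$, where $E$ is a constraint and $F:\Lambda_E\to T$ is not a function of a single variable of $E$ (constant functions count as functions of a single variable).

For each $E$ define $\iota_E:T^{\Lambda_E}\to X_n$ as follows. A constant function goes to its value. A function $\lambda\mapsto f(\lambda(v))$, with $f$ not constant, goes to $(v,f)$. Any other $F$ goes to $(E,F)$. This is well defined because any two variables of $E$ take all four pairs of values. The relations of $X_n$ are the unions of the images of the relations of the powers $T^{\Lambda_E}$.

First, $X_n\to T$ exactly when $J_n$ is satisfiable. A solution gives a homomorphism by evaluating every function at that solution. Conversely, let $\zeta:X_n\to T$ be a homomorphism. Each $o_E=\zeta\circ\iota_E$ is a polymorphism. For a variable $v$ of $E$, the minor of $o_E$ along $\lambda\mapsto\lambda(v)$ does not depend on $E$; call it $o_v$. Then $\xi(o_v)$ is the value of $v$ in $\xi(o_E)\in\Lambda_E$. Hence $v\mapsto\xi(o_v)$ satisfies every constraint.

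Thus $X_t\to T$ and $X_{t+1}\not\to T$. By Lemma 2(b), there is a $\beta$ such that $\mathcal Q$ is true on $D_0=D_\beta(X_t)$ and false on $D_1=D_\beta(X_{t+1})$. Both databases are consistent.

Next, $(D_0,D_1)$ is a pigeonhole pair of spread 2. The pigeons are the items of $J_{t+1}$, and the holes are the items of $J_t$. Elements of $T$ have empty support. The support of $(v,f)$ or $(E,F)$ is the set of items indexing $v$ or $E$. A matching acts by renaming items.

Let $h$ be a full matching that misses $z$. It maps the elements whose support avoids $z$ bijectively onto $X_t$. It also maps the tuples contributed by constraints that avoid $z$ onto the tuples of $X_t$.

It remains to consider a tuple contributed by $E_{i,z,j}$ or $E_{z,i,j}$ all of whose entries avoid $z$. These entries come from functions $f_1,\dots,f_m$, possibly constant, of the single variable $x_{i,j}$. That variable takes both values, so $(f_1(e),\dots,f_m(e))$ lies in the relevant relation of $T$ for $e=0,1$. The same tuple is then contributed by $E_{i,i',j}$ for any third item $i'$. Hence $h$ gives an isomorphism of the induced substructure onto $X_t$.

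Give each constant $(u,c)$ of $D_1$ the support of $u$, and fix the bound constants. These isomorphisms then extend to the databases as Definition 4 requires.

A program expressing $\mathcal Q$ on consistent databases has a stable model on $D_0$. By Theorem 2, its refutations on $D_1$ have length $2^{\Omega(t)}$. Finally, $D_1$ has size $N=O(t^2\log t)$, so $t=\Omega(\sqrt{N/\log N})$. □

For the running example, the pair can be described without algebra.

*Corollary 2*
The conclusion of Theorem 3 holds for $\langle\mathtt{2col(1,2)},\mathtt{Coloring}\rangle$.

**Proof.** Write each constraint of $J_n$ as two clauses, and add one new variable $z$ to every clause. Apply the textbook reduction from satisfiability to 3-coloring. It uses a palette triangle, two literal nodes for each variable, and a gadget of constant size for each clause. Every edge of a gadget has an endpoint private to that gadget.

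Let node 1 be the palette node for *true*, and let node 2 be the node of the literal $z$. The graph is 3-colorable, since $z$ can be made true. Nodes 1 and 2 can receive different colors, and hence red and blue, exactly when $J_n$ is satisfiable.

Let the support of a node be the set of items indexing its variable or clause. Deleting the nodes whose support contains a given item turns the graph for $t+1$ items into a copy of the graph for $t$ items. The two graphs thus form a pigeonhole pair of size $O(t^2\log t)$, and Theorem 2 applies. □

Theorem 2 is not confined to Definition 2. Let $S(n,t)$ be the structure that consists of an unordered set of $n$ elements and a disjoint linear order of $t$ elements. An *interpretation* $\Theta$ builds a database by fixed first-order formulas, using tuples of a fixed length as its constants.

*Corollary 3*
Let a Boolean query be invariant under renaming of constants. Suppose that, for some interpretation $\Theta$ and all large $t$, it is true on $\Theta(S(t,t))$ and false on $\Theta(S(t+1,t))$. Then every program expressing it needs refutations of length $2^{\Omega(t)}$ on the latter databases.

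**Proof.** Take the unordered elements of the two structures as pigeons and holes, and let the support of a tuple be the set of pigeons in it. The inverse of a full matching embeds $S(t,t)$ into $S(t+1,t)$. For large $t$, the usual Ehrenfeucht–Fraïssé argument shows that this embedding preserves the truth values of the formulas of $\Theta$. So the two databases form a pigeonhole pair. □

### *5.2 Optimization problems*

(Greco et al., 2005) use a weak constraint to ask whether node 1 belongs to a clique of maximum size. They observe that binding propagation finds only the optimum of the component of that node. The query is in $\Sigma_2^P$, so the weak constraint could be compiled into ordinary disjunctive rules. The next result gives the cost of doing so.

*Corollary 4*
Every order-free program expressing this query needs refutations of length $2^{\Omega(n)}$ on some graphs with $n$ nodes that consist of two disjoint cliques, for all large odd $n$.

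**Proof.** Use Example 3, with node 1 in the fixed clique. The query is true on $D_0$ and false on $D_1$, which has $n=2t+1$ nodes. Apply Theorem 2. □

## 6 Conclusions

The power of order-free rewriting has been examined for engines that combine resolution with free minimality checks. When the part of the database reachable from the goal has bounded degree, a rewriting can exploit any polynomial certificate of a negative answer. On consistent databases of unrestricted degree, no rewriting avoids exponential refutations for a hard guess-and-check query. This holds whatever predicates, negation and disjunction the rewriting introduces, and it needs no complexity assumption.

The classification is not complete. For queries that are not hard, Corollary 1 gives polynomial refutations only under a degree bound. Whether that bound can be removed, for instance for linear equations over $\mathbb Z_2$, remains open.
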